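\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\one}{\mathbf 1}

\title{Minimax Robust Graph Embedding without an Oracle Parameter Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robustness theorem for $\beta$-graph embedding holds only on a parameter set that is defined through the unknown noise. We show that the method can fail without this restriction, and propose \textit{median graph embedding}, which does not need it. For a fixed linear or ReLU architecture, its first stage estimates the correct expected link weights with weighted $L^1$ risk at most $\varepsilon+O(\sqrt{\log n}/n)$, where $n$ is the number of nodes and $\varepsilon$ is the overlap between the noise and the correct weights. This holds for any amount of noise and for all $\beta$ at once. The coefficient of $\varepsilon$ and the order of the remainder are both optimal. Under an anti-concentration condition, the second stage returns a list of embeddings of optimal length, one of which has error linear in $\varepsilon$.
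\end{abstract}

\section{INTRODUCTION}

Graph embedding (GE) turns the nodes of a graph into feature vectors, to which clustering, classification and other standard tools can be applied. Many GEs model the expected weight of a link by an inner product of feature vectors and maximize a likelihood \citep{tang,pmvge}. Spurious links can mislead such methods.

\citet{os19} therefore introduced $\beta$-GE. In their model, a non-negative noise $\eta_*$ is added to the correct expected weight $\mu_*$. The total noise $\alpha=E(\eta_*)$ may be large, as long as the \textit{overlap} $E(\eta_*\mu_*^{\beta})$ is small. Their main theorem says that the loss of $\beta$-GE is then close to its noise-free version, up to a constant and an $O_p(n^{-1/2})$ term. However, it treats one parameter at a time, and only parameters whose own overlap with $\eta_*$ is small. We call these parameters the \textit{oracle set}, because a user cannot know them. The later consistency theorem of \citet{os20} concerns correctly specified expected weights, that is, $\eta_*=0$.

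The overlap assumption goes back to \citet{fe08}, and the same difficulty is present for density models. \citet{kf15} and \citet{fam26} bound the bias by the square root of an overlap. In the latter work, the overlap is evaluated at the contaminated population minimizer, and strong convexity is assumed on a set containing both that minimizer and the truth.

Guarantees that need no oracle set are known for minimum distance methods \citep{yatracos}. For conditional means, \citet{li26} obtain the optimal $L^1$ approximation factor among estimators that stay in the model, using an estimator of Baraud and Maillard. For densities, \citet{bkm19} found the optimal factor for unrestricted estimators. \citet{kst26} and \citet{aamand26} attain it at the optimal sample size, by running multiplicative weights on pointwise weighted quantiles; see also \citet{zou26}. These results charge the \emph{total} misspecification, which is $\alpha$ here. They give nothing when the noise is heavy and only the overlap is small.

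We obtain bounds that charge only the overlap at the truth and need no oracle set. Our first stage uses the weighted-quantile idea just mentioned. Since the region where $\mu_*$ is large is unknown, we combine it with sleeping experts \citep{freund}, as is done for prediction losses in multi-group learning \citep{toshhsu}, and with expert-specific learning rates \citep{gaillard}. Our second stage outputs a list, as in list-decodable learning \citep{csv17}.

This paper makes four contributions.
\begin{enumerate}[{(1)}]
\item We show that, without the oracle set, an arbitrarily small proportion of noise can break $\beta$-GE (Proposition~\ref{prop:break}).
\item We prove a finite-sample error bound whose bias term is exactly the overlap. It requires only second moments and allows any $\alpha$ (Theorem~\ref{theo:main}).
\item We prove that the bias term and the stochastic term, including its logarithm, are optimal (Theorem~\ref{theo:lower}).
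\item Under an anti-concentration condition, we recover an embedding with error linear in the overlap, within a list of $\lfloor \alpha/E(\mu_*)\rfloor+1$ embeddings. No shorter list suffices (Theorem~\ref{theo:list}).
\end{enumerate}
These results are statistical. Our estimator is not computationally efficient, and we report no experiments.

\section{$\beta$-GRAPH EMBEDDING}

This section fixes the notation and recalls the theorem to be improved.

We observe data vectors $x_1,\dots,x_n$ in a compact set $\mathcal X\subset\mathbb R^p$, where $n\ge3$, and link weights $w_{ij}\ge0$ for the $N:=\binom n2$ pairs $i<j$. The model is the constantly-shifted inner product similarity
\begin{align}
\log\mu_\theta(x,x')=\langle f_\psi(x),f_\psi(x')\rangle-\gamma,\qquad \theta=(\psi,\gamma)\in\Theta\subset\mathbb R^q,
\end{align}
with a continuous feature map $f_\psi:\mathcal X\to\mathbb R^K$. We assume that $\mu_\theta\le B$ for all $\theta\in\Theta$. Given the data vectors, the weights are independent, the law of $w_{ij}$ depends only on $(x_i,x_j)$, and
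\begin{align}
E(w_{ij}\mid x_i,x_j)=g(x_i,x_j),\qquad g=\mu_*+\eta_*,\qquad E(w_{ij}^2\mid x_i,x_j)<\infty. \label{eq:noise}
\end{align}
Here $\mu_*=\mu_{\theta_*}$ for some $\theta_*\in\Theta$, and $\eta_*\ge0$ is an arbitrary symmetric function. By \textit{random design} we mean that the $x_i$ are i.i.d.\ with law $Q$ and that $E(w_{12}^2)<\infty$.

We write $E_n$ for the average over the $N$ observed pairs, and $\|u\|$ for the $L^1(Q\otimes Q)$ norm. The sizes of the signal, the noise and the overlap are
\[
\rho:=\|\mu_*\|,\qquad \alpha:=\|\eta_*\|,\qquad \varepsilon_\beta:=\|\eta_*\mu_*^\beta\|\quad(\beta\ge0).
\]

$\beta$-GE minimizes the empirical moment $\beta$-score (EMBS), which we normalize as
\[
L_{\beta,n}(\theta):=E_n\Big[-w\,\frac{\mu_\theta^\beta-1}{\beta}+\frac{\mu_\theta^{1+\beta}}{1+\beta}\Big].
\]
Let $u_\beta(\mu_*,\mu_\theta)$ be its expectation in the absence of noise. The oracle set is $\Theta_\varepsilon:=\{\theta\in\Theta:\|\eta_*\mu_\theta^{\beta_0}\|<\varepsilon\}$, where $\varepsilon>\varepsilon_{\beta_0}$. Theorem~3.1 of \citet{os19} states that, under random design, for $0<\beta\le\beta_0$ and each $\theta\in\Theta_\varepsilon$,
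\begin{align}
L_{\beta,n}(\theta)=u_\beta(\mu_*,\mu_\theta)+\frac\alpha\beta-R(\theta)+O_p(n^{-1/2}),\qquad
0\le R(\theta)\le\frac{\alpha^{1-\beta/\beta_0}\varepsilon^{\beta/\beta_0}}{\beta}. \label{eq:old}
\end{align}
Apart from the law of large numbers, the content of \eqref{eq:old} is a bound on a \emph{signed} average:
\begin{align}
\big|E_n[\mu_\theta^\beta(w-\mu_*)]\big|\le\alpha^{1-\beta/\beta_0}\varepsilon^{\beta/\beta_0}+O_p(n^{-1/2})\qquad(\theta\in\Theta_\varepsilon). \label{eq:signed}
\end{align}

\section{MEDIAN GRAPH EMBEDDING}

Section~\ref{sec:break} shows that \eqref{eq:old} does not protect the minimizer of EMBS. Section~\ref{sec:median} defines our estimate of the expected weights. Section~\ref{sec:robust} bounds its error, and Section~\ref{sec:optimal} shows that the bound is sharp. Section~\ref{sec:list} converts the estimate into feature vectors.

\subsection{Failure of $\beta$-GE outside the Oracle Set}\label{sec:break}

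A running example is the \textit{log-concave linear setting}. There, $f_\psi(x)=\Psi x$ with $\|\Psi\|_{\rm op}\le1$, the set $\mathcal X$ is convex, and $Q$ has a density proportional to $e^{-U}$ on $\mathcal X$, where $U(x)-\|x\|_2^2/2$ is convex. One such law is the standard normal distribution conditioned on $[-1,1]^p$, which we denote by $Q_p$.

\begin{prop}\label{prop:break}
For every $\beta>0$ and $\xi\in(0,1)$, the log-concave linear setting has an instance with compact $\Theta$ and binary weights in which $\alpha=\xi\rho$ and $\varepsilon_{\beta_0}=\xi\rho^{1+\beta_0}$ for all $\beta_0$, but, with probability tending to one, every minimizer $\theta$ of $L_{\beta,n}$ over $\Theta$ satisfies $\|\mu_\theta-\mu_*\|>\rho/2$.
\end{prop}

The proof is in Supplement~\ref{app:break}. The reason for the failure is that EMBS rewards a fit to concentrated noise more than a fit to a diffuse signal.

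\subsection{Proposed Median Link Weights}\label{sec:median}

Fix a truncation level $\tau\ge B$. Number the pairs as $z=1,\dots,N$, and regard each $\mu_\theta$ as an array indexed by $z$. Define the finite families of rounded arrays, level sets and learning rates by
\[
\mathcal U:=\Big\{\tfrac BN\big\lfloor\tfrac NB\mu_\theta\big\rfloor:\theta\in\Theta\Big\},\quad
\mathcal S:=\big\{\{z:\mu_{\theta,z}>t\}:\theta\in\Theta,\ t\ge0\big\},\quad
\mathcal L:=\Big\{\tfrac{2^{-j}}{\tau}:1\le j\le\lceil\log_2N\rceil\Big\}.
\]
An \textit{expert} is a triple $e=(u,S,\lambda)\in\mathcal U\times\mathcal S\times\mathcal L$, and it is \textit{awake} at $z$ if $z\in S$. Let $M$ be the number of experts. Starting from $W_1(e)=1$, we perform three steps for each $z=1,\dots,N$.
\begin{enumerate}[{(i)}]
\item Each awake expert puts mass $\lambda W_z(e)$ at the point $u_z$. Let $\hat w_z$ be the smallest median of this measure. Let $W^-,W^0,W^+$ be the masses below, at and above $\hat w_z$.
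\item For an awake expert, set $s_z(e):=\operatorname{sign}(u_z-\hat w_z)$ if $u_z\ne\hat w_z$, and $s_z(e):=(W^--W^+)/W^0$ otherwise. For the other experts, set $s_z(e):=0$.
\item With $v_z:=w_z\wedge\tau$, update $W_{z+1}(e):=W_z(e)\{1+\lambda s_z(e)(v_z-\hat w_z)\}$.
\end{enumerate}
Some expert is always awake, since $t=0$ gives the set of all pairs. The median property gives $|W^--W^+|\le W^0$, so $|s_z(e)|\le1$ and every update factor lies in $[1/2,3/2]$. By construction,
\begin{align}
\sum_e\lambda W_z(e)s_z(e)=0. \label{eq:balance}
\end{align}
We call $\hat w\in[0,B]^N$ the \textit{median link weights}. They do not depend on $\beta$, $\alpha$ or $\varepsilon$.

Throughout, $H$ denotes a non-random upper bound on $\log(nM)$. By Lemma~\ref{lem:count}, we may take $H=O(qd\log(nq))$ for linear maps ($d=1$) and for ReLU networks of depth $d$. For an arbitrary family of feature maps, we may take $H=O(nK\log n)$.

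\subsection{Robustness of the Median Link Weights}\label{sec:robust}

Define the arrays $\sigma:=E(w^2+Bw\mid x,x')$ and $b:=E((w-\tau)_+\mid x,x')$. The truncation bias $b$ is at most $\sigma/\tau$, and it vanishes if the weights are bounded by $\tau$.

\begin{theo}\label{theo:main}
Fix any data vectors and assume \eqref{eq:noise}. Let $\delta\in(0,1)$ and $\Gamma:=\log(M^2/\delta)$. With probability at least $1-\delta$, the following holds simultaneously for all $\theta\in\Theta$ and all non-decreasing $\varphi:[0,B]\to[0,1]$, with $\phi:=\varphi(\mu_\theta)$:
\begin{align}
E_n\big[\phi\,|\hat w-\mu_*|\big]\le E_n[\phi\,\eta_*]+12\sqrt{\frac{\Gamma E_n[\phi\,\sigma]}{N}}+\frac{30\tau\Gamma}{N}+E_n[\phi\, b]. \label{eq:main}
\end{align}
In particular, under random design and with $\tau=\max\{B,\sqrt{N/H}\}$, we have for every $\beta\ge0$
\begin{align}
E\,E_n\big[\mu_*^\beta\,|\hat w-\mu_*|\big]\le\varepsilon_\beta+O(\sqrt H/n), \label{eq:risk}
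\end{align}
where the implied constant depends only on $B$, $\beta$ and $E(w_{12}^2)$.
\end{theo}

\noindent\textbf{Proof:}
For a given expert, put $X_z:=\lambda s_z(e)(v_z-\hat w_z)$. By \eqref{eq:balance}, $\sum_eW_z(e)=M$ for every $z$. Hence $\prod_z(1+X_z)=W_{N+1}(e)\le M$.

Let $E^z$ denote expectation given $w_1,\dots,w_{z-1}$, which determine $\hat w_z$ and $s_z(e)$. Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, we have $E^z[(1+X_z)^{-1}]\le\exp\{-E^z(X_z-2X_z^2)\}$. Therefore
\[
E\prod_{z=1}^N\frac{\exp\{E^z(X_z-2X_z^2)\}}{1+X_z}\le1 .
\]
By Markov's inequality and a union bound, with probability at least $1-\delta$ this product is at most $M/\delta$ for every expert. On that event,
\begin{align}
\sum_zE^z(X_z-2X_z^2)\le\Gamma\qquad\text{for every expert.} \label{eq:regret}
\end{align}

Take $u\in\mathcal U$ to be the rounding of $\mu_*$, so that $|u-\mu_*|\le B/N$, and take any $S\in\mathcal S$ and $\lambda\in\mathcal L$. For $z\in S$ we have $s_z(e)(u_z-\hat w_z)=|u_z-\hat w_z|$ and $E^zv_z=\mu_{*z}+\eta_{*z}-b_z$. It follows that
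\begin{align*}
\lambda^{-1}E^zX_z&\ge|\hat w_z-\mu_{*z}|-|\eta_{*z}-b_z|-2B/N,\\
\lambda^{-2}E^zX_z^2&\le E^zw_z^2+B\hat w_z\le\sigma_z+B|\hat w_z-\mu_{*z}|.
\end{align*}
Let $D$, $A$ and $V$ be the sums over $S$ of $|\hat w-\mu_*|$, $|\eta_*-b|$ and $\sigma$. Then \eqref{eq:regret} gives
\begin{align}
D\le A+2B+\Gamma/\lambda+2\lambda(V+BD)\qquad\text{for all }\lambda\in\mathcal L. \label{eq:tune}
\end{align}
Since $\eta_*$ and $b$ both lie in $[0,g]$, we have $BA\le V$. Also $D\le NB$, and $\Gamma\ge1$ because $M\ge2$. Lemma~\ref{lem:tune} of the Supplement optimizes \eqref{eq:tune} over $\lambda$ and gives $D\le A+12\sqrt{\Gamma V}+30\tau\Gamma$. This proves \eqref{eq:main} for $\phi=\one_S$.

A general $\phi$ equals $\sum_kp_k\one_{S_k}$, with level sets $S_k$ of $\mu_\theta$, $p_k\ge0$ and $\sum_kp_k\le1$. We add the bounds for the $S_k$ with weights $p_k$, and use $\sum_kp_k\sqrt{V_k}\le(\sum_kp_kV_k)^{1/2}$. This proves \eqref{eq:main}.

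For \eqref{eq:risk}, we may assume $H\le N$, because the loss is at most $B^{1+\beta}$. Take $\phi=(\mu_*/B)^\beta$ and $\delta=1/N$, so that $\Gamma\le2H$. The last three terms of \eqref{eq:main} are at most
\begin{align}
Z_n:=12\sqrt{2HE_n[\sigma]/N}+60\tau H/N+E_n[\sigma]/\tau,\qquad\text{and}\qquad EZ_n=O(\sqrt H/n). \label{eq:Z}
\end{align}
The exceptional event contributes at most $B/N$. Taking expectations and multiplying by $B^\beta$ completes the proof. \qed

\medskip
Theorem~\ref{theo:main} strengthens \eqref{eq:signed} by moving the absolute value inside the average and by holding uniformly in $\theta$ and $\beta$. In particular, EMBS computed from $\hat w$ satisfies a version of \eqref{eq:old} at all parameters at once. The more important consequence comes from $\theta=\theta_*$. There \eqref{eq:signed} controls a single linear functional, whereas \eqref{eq:risk} bounds an estimation error, and no other parameter is required to have small overlap.

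By H\"older's inequality, $\varepsilon_\beta\le\alpha^{1-\beta/\beta_0}\varepsilon_{\beta_0}^{\beta/\beta_0}$, so the bias in \eqref{eq:risk} never exceeds that in \eqref{eq:signed}. The $n^{-1/2}$ fluctuation caused by sampling the data vectors does not enter the risk. For binary weights we may take $B=\tau=1$, so that $b=0$ and $\sigma=2(\mu_*+\eta_*)$. The noise then enters \eqref{eq:main} only through $E_n[\phi\,\eta_*]$, however large $\alpha$ is, and the square-root term shrinks with the density of the graph.

\subsection{Optimality of the Bound}\label{sec:optimal}

In this section, $\tilde w$ denotes an arbitrary estimator of the array $\mu_*$.

\begin{theo}\label{theo:lower}
\begin{enumerate}[{(a)}]
\item Let $\mu_0,\mu_1$ be any two members of the model, and let the weights have mean $g=\mu_0\vee\mu_1$ under random design. Either $\mu_j$ can then be the truth, with noise $\eta_j:=g-\mu_j$. For every $\tilde w$ and $\beta\ge0$,
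\[
\sum_{j=0,1}E\,E_n\big[\mu_j^\beta|\tilde w-\mu_j|\big]\ge\sum_{j=0,1}\|\eta_j\mu_j^\beta\|.
\]
\item Let $n\ge10^4$, let $k$ be an integer with $\log n\le k\le n^{1/4}$, and let $x_1,\dots,x_n\in\mathbb R$ be distinct. Let $K=1$, let $f_\psi$ be a ReLU network with one hidden layer of $3k$ units, and let $\Theta$ consist of all parameters with $\mu_\theta\le B=1$, so that $H=O(k\log n)$. For every $\tilde w$, $\beta>0$ and $C>0$, there is an instance of \eqref{eq:noise} with binary weights such that $\phi:=(\mu_*/\max_z\mu_{*z})^\beta$ satisfies
\begin{align}
E\,E_n\big[\phi\,|\tilde w-\mu_*|\big]>C\,E_n[\phi\,\eta_*]+\frac1{20}\sqrt{\frac{k\log n\;E_n[\phi\,\sigma]}{N}}. \label{eq:lower}
\end{align}
\end{enumerate}
\end{theo}

\noindent\textbf{Proof:}
Part (a) follows by averaging the pointwise inequality
\[
\mu_0^\beta|\tilde w-\mu_0|+\mu_1^\beta|\tilde w-\mu_1|\ge(\mu_0\wedge\mu_1)^\beta|\mu_0-\mu_1|=\eta_0\mu_0^\beta+\eta_1\mu_1^\beta .
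\]
Part (b) is proved in Supplement~\ref{app:lower}. \qed

\medskip
By (a), the coefficient $1$ of $\varepsilon_\beta$ in \eqref{eq:risk} cannot be lowered in any model with two distinct members. Suppose further that the two overlaps have a common value $\varepsilon$. This happens, for example, when the two feature maps read different coordinates of a data vector with i.i.d.\ coordinates. For binary weights, the minimax risk over $\{\varepsilon_\beta\le\varepsilon\}$ then lies between $\varepsilon$ and $\varepsilon+O(\sqrt H/n)$.

By (b), the square-root term of \eqref{eq:main} is sharp in general, logarithm included, even if a larger coefficient is allowed for the bias. The instances in the proof have $NE_n[\phi\,\sigma]\ge\binom k2$, so that term dominates the remainder of \eqref{eq:main} up to a constant.

\subsection{Recovery of Feature Vectors}\label{sec:list}

The array $\hat w$ is not an embedding, and it may follow the noise where $\mu_*$ is small. Removing that noise requires an assumption on the model. To see this, take two types of nodes and $g\equiv1$. The truth may be $\mu_1\equiv1$. It may also be the model $\mu_0$ with features $R$ and $0$ for the two types and $\gamma=R^2$. Both overlaps tend to $0$ as $R\to\infty$, but $\|\mu_0-\mu_1\|$ does not.

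We exclude such pairs by asking that two different models cannot nearly agree on a large set. Let $P_\theta$ be the probability measure with density $\mu_\theta/\|\mu_\theta\|$ with respect to $Q\otimes Q$.

\medskip
\noindent\textbf{Condition (A).} There is $\kappa>0$ such that, whenever $\ell=\log(\mu_{\theta'}/\mu_\theta)$ is not almost everywhere zero,
\[
P_\theta\big(|\ell|\le t\,\|\ell\|_{L^2(P_\theta)}\big)\le\kappa\sqrt t\qquad\text{for all }t>0.
\]

In the log-concave linear setting, (A) holds with an absolute constant $\kappa$, whatever $p$, $K$ and the range of $\mu_\theta$ may be (Lemma~\ref{lem:cw}).

Choose a list length $m\ge1$, a margin $\zeta\in(0,1)$ and a threshold $c>0$. Put $\bar w:=E_n[w]$ and $a:=\zeta/(4m(m+1))$, and define
\[
T(\theta):=E_n\big[|\hat w-\mu_\theta|\,\one\{\mu_\theta>2c\bar w\}\big],\qquad
\mathcal C_1:=\Big\{\theta\in\Theta:\frac{(1+\zeta)\bar w}{m+1}\le E_n[\mu_\theta]\le2\bar w\Big\}.
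\]
The score $T$ is an observable substitute for the overlap. For $k=1,\dots,m$, let $\hat\theta_k$ minimize $T$ over $\mathcal C_k$ to within $1/n$, and set
\[
\mathcal C_{k+1}:=\{\theta\in\mathcal C_k:E_n[\mu_\theta\wedge\mu_{\hat\theta_k}]<a\bar w\}.
\]
If $\mathcal C_k$ is empty, $\hat\theta_k$ is arbitrary. All selections are taken to be measurable. Each $\hat\theta_k=(\hat\psi_k,\hat\gamma_k)$ gives feature vectors $f_{\hat\psi_k}(x)$. We call the whole procedure \textit{median graph embedding}.

\begin{theo}\label{theo:list}
Assume \eqref{eq:noise}, random design and (A), and let $\tau$ be as in \eqref{eq:risk}. Suppose that $H=o(n)$, and that $\{\mu_\theta\}$ has a $1/n$-net of size at most $e^H$ in the supremum norm. There is $c>0$, depending only on $(\kappa,m,\zeta)$, such that if $(m+1)\rho\ge(1+2\zeta)(\rho+\alpha)$, then
\begin{align}
E\min_{k\le m}\|\mu_{\hat\theta_k}-\mu_*\|
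&\le\frac{12(m+1)}{\zeta}\,\big\|\eta_*\one\{\mu_*>c\rho\}\big\|+O(H/n) \label{eq:list}\\
&\le\frac{12(m+1)}{\zeta}\,\inf_{\beta\ge0}\frac{\varepsilon_\beta}{(c\rho)^\beta}+O(H/n), \nonumber
\end{align}
as $n\to\infty$ with the model and the distribution fixed.

Conversely, if $\alpha=m\rho$ is allowed, no list of length $m$ satisfies a bound $C\|\eta_*\one\{\mu_*>c\rho\}\|+o(1)$ throughout the log-concave linear setting, for any constants $C,c>0$.
\end{theo}

The proof is in Supplement~\ref{app:list}. For a fixed linear or ReLU architecture with compact $\Theta$, the map $\theta\mapsto\mu_\theta$ is Lipschitz, so the remainder is $O(\log n/n)$.

The condition on $\alpha$ holds for some $\zeta$ exactly when $\alpha<m\rho$. Hence the optimal list length is $\lfloor\alpha/\rho\rfloor+1$, and a single embedding suffices whenever the noise is lighter than the signal. The error in \eqref{eq:list} is unweighted and is measured on new data vectors. Its bias is zero if the noise lies in $\{\mu_*\le c\rho\}$, a set that can contain almost all pairs, as it does in the example for the converse. By Lemma~\ref{lem:rigid}, a small error relative to $\rho$ also controls the shifted inner products $\log\mu_{\hat\theta_k}$ in $L^2(P_{\theta_*})$. The constant $c$ given by our proof is free of the dimension but very small.

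\section{CONCLUSION}

We replaced the pointwise expansion of EMBS on an oracle set by an error bound that involves only the overlap at the truth. The bound has the exact minimax bias and a sharp stochastic term. Under anti-concentration, it yields feature vectors for any amount of noise, with a list of optimal length. The first stage keeps one number for each of $M$ experts, and $M$ can be exponential in the number of parameters. Whether an efficient algorithm attains the same guarantees remains open.

\clearpage
\appendix
\begin{flushleft}
\textbf{\Large Supplementary Material}
\end{flushleft}

\section{Lemmas and Proofs}

\subsection{Proof of Proposition~\ref{prop:break}}\label{app:break}

Take $Q=Q_p$ and $f_\psi(x)=\psi x$ with $\psi\in[0,1]$. Let $\Lambda(t):=\log E\exp(tyy')$ for independent $y,y'\sim Q_1$. This function is non-negative and strictly convex, and $\Lambda(0)=0$. Put
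\[
r_t(x,x'):=\exp\{t\langle x,x'\rangle-p\Lambda(t)\},
\]
so that $\|r_t\|=1$ and $r_t\le e^{pt}$. With $\rho:=e^{-p}/2$, let the model be $\{hr_t:t\in[0,1],\ h\in[\xi\rho,2\rho]\}$, where $t=\psi^2$. Let $\mu_*\equiv\rho$ and $\eta_*:=\xi\rho r_1$. Then $g\le1$, so the weights can be binary, and $\alpha$ and $\varepsilon_{\beta_0}$ have the stated values.

Up to a constant, the expectation of EMBS is $J(\mu):=\|\mu^{1+\beta}\|/(1+\beta)-\|g\mu^\beta\|/\beta$. The function $\eta_*$ belongs to the model, and $g\ge\eta_*$ gives
\[
J(\eta_*)\le-\frac{(\xi\rho)^{1+\beta}}{\beta(1+\beta)}\,e^{pd_\beta},\qquad d_\beta:=\Lambda(1+\beta)-(1+\beta)\Lambda(1)>0 .
\]
Now let $\mu=hr_t$ satisfy $\|\mu-\mu_*\|\le\rho/2$. Then
\[
\rho/2\le\|\mu\wedge\mu_*\|\le\|\sqrt{\mu\mu_*}\|\le\sqrt2\,\rho\exp\{-p(\Lambda(t)/2-\Lambda(t/2))\}.
\]
The function $\Lambda(t)/2-\Lambda(t/2)$ is continuous and positive on $(0,1]$. Hence $t\le t_p$ for a sequence $t_p\to0$, and
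\[
J(\mu)\ge-\beta^{-1}\|g\|\sup\mu^\beta\ge-\beta^{-1}(2\rho)^{1+\beta}e^{\beta pt_p}.
\]
Fix $p$ so large that this lower bound strictly exceeds the upper bound on $J(\eta_*)$.

As $n\to\infty$, EMBS converges in probability to its expectation at each $\theta$, because its variance is $O(1/n)$. The convergence is uniform, because $\Theta$ is compact, the weights are bounded, and $\mu_\theta(x,x')$ is uniformly continuous. The assertion follows. \qed

\subsection{Lemmas for Theorem~\ref{theo:main}}

\begin{lem}\label{lem:tune}
Let $D,A,V\ge0$ and $\Gamma\ge1$ satisfy $D\le NB$, $BA\le V$ and \eqref{eq:tune}. Then $D\le A+12\sqrt{\Gamma V}+30\tau\Gamma$.
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{lem:tune}.}
We may assume that $X:=D-A>0$. Put $Y:=2(V+BD)$ and $\lambda_*:=\sqrt{\Gamma/Y}$. We claim that
\[
X\le2B+3\sqrt{\Gamma Y}+4\tau\Gamma .
\]
If $\lambda_*\ge1/(2\tau)$, then $\lambda=1/(2\tau)$ gives $\Gamma/\lambda+\lambda Y\le4\tau\Gamma$. If $\min\mathcal L\le\lambda_*<1/(2\tau)$, some $\lambda\in\mathcal L$ lies in $(\lambda_*/2,\lambda_*]$, and it gives $\Gamma/\lambda+\lambda Y\le3\sqrt{\Gamma Y}$. If $\lambda_*<\min\mathcal L\le1/(N\tau)$, then $\sqrt{\Gamma Y}=\Gamma/\lambda_*\ge N\tau\ge D$. This proves the claim.

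Since $BA\le V$, we have $Y\le4V+2BX$. Therefore
\[
3\sqrt{\Gamma Y}\le6\sqrt{\Gamma V}+\sqrt{18B\Gamma X}\le6\sqrt{\Gamma V}+X/2+9B\Gamma .
\]
Thus $X\le12\sqrt{\Gamma V}+4B+18B\Gamma+8\tau\Gamma$, and the assertion follows from $B\le\tau$ and $\Gamma\ge1$. \qed

\begin{lem}\label{lem:count}
For a ReLU network of depth $d$, including a linear map, $\log(nM)=O(qd\log(nq))$. For any family of feature maps, $\log(nM)=O(nK\log n)$.
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{lem:count}.}
We use Warren's bound in the following form \citep{gj}: $s$ real polynomials of degree at most $h\ge1$ in $v$ variables take at most $(8ehs)^v$ sign vectors in $\{-,0,+\}^s$.

We count layer by layer, following \citet{bmm}. Once the activation signs of the earlier layers at $x_1,\dots,x_n$ are fixed, the at most $nq$ pre-activations of the next layer are polynomials of degree at most $d$ in $\theta$. There are thus at most $(8ednq)^{qd}$ activation patterns. Within a pattern, each $\log\mu_{\theta,z}$ is a polynomial of degree at most $2d$.

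An element of $\mathcal S$ with $t>0$ is determined by the signs of the $N$ polynomials $\log\mu_{\theta,z}-\log t$ in the variables $(\theta,\log t)$. An element of $\mathcal U$ is determined by the signs of the $N^2$ polynomials $\log\mu_{\theta,z}-\log(Bj/N)$, $1\le j\le N$. Since $d\le q$, the first assertion follows. For the second, apply the same two counts with the $nK$ feature coordinates and $\gamma$ as variables. The degree is then $2$. \qed

\subsection{Proof of Theorem~\ref{theo:lower}(b)}\label{app:lower}

The argument is a constrained risk inequality in the spirit of \citet{brownlow}. Suppose that some $\tilde w$ violates \eqref{eq:lower} on every instance. Put $\Delta:=\frac14\sqrt{(\log n)/k}\le\frac14$, and let $G_z$ be the event $|\tilde w_z-1/2|>\Delta/2$.

\medskip
\noindent\textit{A flat instance.} Let $P_0$ be the law of the weights when $\mu_*\equiv1/2$ and $\eta_*\equiv0$. Here $\phi=\sigma=1$, so Markov's inequality gives
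\begin{align}
\frac1N\sum_zP_0(G_z)\le\frac2\Delta\cdot\frac1{20}\sqrt{\frac{k\log n}N}=\frac{0.4\,k}{\sqrt N}\le n^{-3/4}. \label{eq:null}
\end{align}

\noindent\textit{Instances with a hidden cluster.} For a set $I$ of $k$ nodes, let $S_I$ be the set of pairs inside $I$. Let $P_I$ be the law of binary weights with mean $1/2+\Delta$ on $S_I$ and $1/2$ elsewhere.

Three ReLU units form a hat function. Hence the network can realize $0\le f_\psi\le R$ with $f_\psi(x_i)=R\,\one\{i\in I\}$. With $\gamma=R^2-\log(1/2+\Delta)$, we get $\mu_*=1/2+\Delta$ on $S_I$ and $\mu_*=e^{-\gamma}$ elsewhere. For all large $R$, this makes $P_I$ an instance of \eqref{eq:noise}, with $\eta_*=0$ on $S_I$.

As $R\to\infty$, the law $P_I$ does not change, while $\phi\to\one_{S_I}$ and $E_n[\phi\,\eta_*]\to0$. Since $\sigma\le3/2$ and $k\ge4$, the failure of \eqref{eq:lower} gives
\begin{align}
\frac1{|S_I|}\sum_{z\in S_I}E_{P_I}|\tilde w_z-1/2-\Delta|\le\frac1{20}\sqrt{\frac{3\log n}{k-1}}\le0.4\,\Delta\qquad\text{for every }I. \label{eq:alt}
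\end{align}

\noindent\textit{Comparison.} Let $\bar P_z$ be the average of $P_I$ over all $I$ with $z\in S_I$. Draw two such sets $I,I'$ independently and uniformly, and put $J:=|I\cap I'|-2$. A union bound gives
\[
P(J\ge j)\le\binom{k-2}{j}\Big(\frac{k-2}{n-2}\Big)^j\le(k^2/n)^j\le n^{-j/2}.
\]
Each pair in $S_I\cap S_{I'}$ contributes a factor $1+4\Delta^2$ to the second moment of the likelihood ratio, and there are at most $k(J+2)/2$ such pairs. Hence
\[
E_{P_0}\Big(\frac{d\bar P_z}{dP_0}\Big)^2=E(1+4\Delta^2)^{|S_I\cap S_{I'}|}\le E\,n^{(J+2)/8}\le n^{1/4}\sum_{j\ge0}n^{-3j/8}\le2n^{1/4}.
\]
By the Cauchy--Schwarz inequality, $\bar P_z(G_z)\le(2n^{1/4}P_0(G_z))^{1/2}$. With \eqref{eq:null} and Jensen's inequality, this gives $N^{-1}\sum_z\bar P_z(G_z)\le\sqrt2\,n^{-1/4}$.

Drawing $I$ uniformly and then $z\in S_I$ uniformly is the same as drawing $z$ uniformly and then $I$ uniformly subject to $z\in S_I$. Outside $G_z$ we have $|\tilde w_z-1/2-\Delta|\ge\Delta/2$. So the average over $I$ of the left side of \eqref{eq:alt} is at least $(1-\sqrt2\,n^{-1/4})\Delta/2$. This exceeds $0.4\,\Delta$ for $n\ge10^4$, a contradiction. \qed

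\subsection{Lemmas on Condition (A)}

\begin{lem}\label{lem:cw}
In the log-concave linear setting, (A) holds with an absolute constant $\kappa$.
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{lem:cw}.}
The quadratic form $\|x\|_2^2/2+\|x'\|_2^2/2-\langle\Psi x,\Psi x'\rangle$ is non-negative, hence convex. Therefore $P_\theta$ is log-concave on $\mathbb R^{2p}$. The function $\ell$ is a polynomial of degree at most $2$. By Theorem~8 of \citet{cw}, every non-zero polynomial $\ell$ of degree at most $2$ and every probability measure $P$ with a log-concave density satisfy $P(|\ell|\le t\|\ell\|_{L^2(P)})\le\kappa\sqrt t$, with an absolute $\kappa$. \qed

\medskip
The next lemma says that two models are either nearly disjoint, or they differ mainly where both are large.

\begin{lem}\label{lem:rigid}
Assume (A). For every $a'>0$ there is $c'>0$, depending only on $(\kappa,a')$, with the following property. If $\mu=\mu_\theta$ and $\mu'=\mu_{\theta'}$ satisfy $\|\mu\|,\|\mu'\|\le R$ and $\|\mu\wedge\mu'\|\ge a'R$, then
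\[
\|\mu-\mu'\|\le2\big\|(\mu-\mu')\one\{\mu\wedge\mu'>c'R\}\big\|,\qquad
\|\log(\mu'/\mu)\|_{L^2(P_\theta)}\le\frac{8\kappa^2}{a'^3}\,\frac{\|\mu-\mu'\|}{R}.
\]
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{lem:rigid}.}
By scaling, let $R=1$. Put $\ell:=\log(\mu'/\mu)$ and $\Delta:=\|\mu-\mu'\|\le2$, and assume $\Delta>0$. Pointwise,
\begin{align}
|\ell|(\mu\wedge\mu')\le|\mu-\mu'|\le|\ell|(\mu\vee\mu'). \label{eq:logmean}
\end{align}
By the first inequality, $\mu\wedge\mu'$ has mass at most $a'/2$ on $\{|\ell|>2\Delta/a'\}$. Hence $\{|\ell|\le2\Delta/a'\}$ has probability at least $a'/2$ under both $P_\theta$ and $P_{\theta'}$. For either measure, (A) gives $a'/2\le\kappa\{2\Delta/(a'\|\ell\|_{L^2})\}^{1/2}$. That is, $\|\ell\|_{L^2}\le C_1\Delta$ with $C_1:=8\kappa^2/a'^3$. This proves the second assertion, and it gives
\[
\|\ell^2(\mu\vee\mu')\|\le2C_1^2\Delta^2 .
\]

Put $y:=16C_1^2$ and $c':=e^{-y}/(32C_1^2)$. We bound the integral of $|\mu-\mu'|$ over $\{\mu\wedge\mu'\le c'\}$ by the second inequality in \eqref{eq:logmean}. The part where $|\ell|>y$ contributes at most $2C_1^2\Delta^2/y\le\Delta/4$. On the remaining part, $\mu\vee\mu'\le c'e^y$. By the Cauchy--Schwarz inequality, it contributes at most $(c'e^y\cdot2C_1^2\Delta^2)^{1/2}=\Delta/4$. So at least half of $\Delta$ comes from $\{\mu\wedge\mu'>c'\}$. \qed

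\subsection{Proof of Theorem~\ref{theo:list}}\label{app:list}

Let $c'$ be the constant of Lemma~\ref{lem:rigid} for $a'=a/36$, and put $c:=\min\{c',\zeta/8\}$ and $G:=\rho+\alpha$. Let $\chi$ be the function that is $0$ below $4cG$, is $1$ above $5cG$, and is linear in between. With $Z_n$ from \eqref{eq:Z}, put
\[
Y:=E_n[\eta_*\one\{\mu_*>c\rho\}]+Z_n+1/n .
\]

\noindent\textit{A good event.} There is a non-random $r_n=O(H/n)$ such that the following hold with probability $1-O(H/n)$.
\begin{enumerate}[{(E}1{)}]
\item $G/2\le\bar w\le2G$ and $\theta_*\in\mathcal C_1$.
\item $E_n[\hat w]\le(1+\zeta/8)\bar w$ and $T(\theta_*)+1/n\le Y$.
\item $\big|E_n[u]-\|u\|\big|\le\|u\|/2+r_n$ for all $\theta\in\Theta$ and for each of the three kernels
\[
u=\mu_\theta,\qquad u=\mu_\theta\wedge\mu_*,\qquad u=|\mu_\theta-\mu_*|\,\chi(\mu_\theta\wedge\mu_*).
\]
\end{enumerate}

The averages $\bar w$, $E_n[g]$ and $E_n[\mu_*]$ have means $G$, $G$ and $\rho$. Their variances are $O(1/n)$, because terms indexed by disjoint pairs are independent. Since $(1+\zeta)G/(m+1)<\rho<2G$, Chebyshev's inequality gives (E1).

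Next apply \eqref{eq:main} with $\delta=1/N$. The choice $\phi=1$ gives $E_n[\hat w]\le E_n[g]+Z_n$. By Markov's inequality, $Z_n$ exceeds any fixed positive constant with probability $O(\sqrt H/n)$. This gives the first half of (E2). The choice $\phi=\one\{\mu_*>c\rho\}$ gives the second half, because $2c\bar w\ge c\rho$ on (E1).

For (E3), let $0\le u\le B$ be a fixed symmetric kernel and put $n':=\lfloor n/2\rfloor$. The statistic $E_n[u]$ is an average of means of $n'$ independent terms, so its moment generating function is bounded by that of one such mean \citep[Section~5]{hoeffding}. Bernstein's inequality then gives, with probability at least $1-2e^{-y}$,
\[
\big|E_n[u]-\|u\|\big|\le\sqrt{2B\|u\|y/n'}+By/n'\le\|u\|/2+2By/n' .
\]
Take $y=2H$ and a union bound over the three kernels at each point of the net. The failure probability is at most $6e^{-H}\le6/n$. Each kernel is Lipschitz in $\mu_\theta$ for the supremum norm, with a constant free of $n$. So passing from the net to $\Theta$ costs $O(1/n)$.

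We now work on this event, with $n$ so large that $r_n\le aG/8$. Write $\hat\mu_k:=\mu_{\hat\theta_k}$. Whenever $\theta_*\in\mathcal C_k$ with $k\le m$, (E2) and (E3) give
\begin{align}
T(\hat\theta_k)\le Y,\qquad\|\hat\mu_k\|\le4\bar w+2r_n\le9G. \label{eq:pick}
\end{align}

\noindent\textit{Case 1: $\theta_*\in\mathcal C_k\setminus\mathcal C_{k+1}$ for some $k\le m$.} Then $E_n[\hat\mu_k\wedge\mu_*]\ge a\bar w\ge aG/2$, and (E3) gives $\|\hat\mu_k\wedge\mu_*\|\ge aG/4$. So Lemma~\ref{lem:rigid} applies with $R=9G$. Put $u:=|\hat\mu_k-\mu_*|\chi(\hat\mu_k\wedge\mu_*)$. Since $5cG\le c'R$, the lemma gives $\|\hat\mu_k-\mu_*\|\le2\|u\|$.

Wherever $u>0$, both $\hat\mu_k$ and $\mu_*$ exceed $4cG\ge2c\bar w$. The triangle inequality therefore gives $E_n[u]\le T(\hat\theta_k)+T(\theta_*)\le2Y$. By (E3),
\[
\|\hat\mu_k-\mu_*\|\le4(E_n[u]+r_n)\le8Y+4r_n .
\]

\noindent\textit{Case 2: $\theta_*\in\mathcal C_{m+1}$.} Put $\hat\mu_0:=\mu_*$. The $m+1$ functions $\hat\mu_0,\dots,\hat\mu_m$ each have empirical mean at least $(1+\zeta)\bar w/(m+1)$ and score at most $Y$. They also satisfy $E_n[\hat\mu_k\wedge\hat\mu_l]<a\bar w$ for $k\ne l$. Pointwise,
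\[
\sum_k\hat\mu_k-\sum_{k<l}\hat\mu_k\wedge\hat\mu_l\le\max_k\hat\mu_k\le\hat w+2c\bar w+\sum_k|\hat w-\hat\mu_k|\one\{\hat\mu_k>2c\bar w\}.
\]
We average this and use $\binom{m+1}2a=\zeta/8$, (E2) and $2c\le\zeta/4$. The result is $\zeta\bar w/2\le(m+1)Y$. Since $\rho\le2\bar w$, \eqref{eq:pick} gives
\[
\|\hat\mu_1-\mu_*\|\le6\bar w+2r_n\le12(m+1)Y/\zeta+2r_n .
\]

In both cases, $\min_{1\le k\le m}\|\hat\mu_k-\mu_*\|\le12(m+1)Y/\zeta+4r_n$. Outside the good event the error is at most $B$. Since $EY=\|\eta_*\one\{\mu_*>c\rho\}\|+O(H/n)$, we obtain \eqref{eq:list}. The second line follows from $\one\{\mu_*>c\rho\}\le(\mu_*/(c\rho))^\beta$.

\medskip
\noindent\textit{The converse.} Take $Q=Q_{(m+1)K}$, and split the coordinates into $m+1$ blocks of size $K$. For $j=0,\dots,m$, let $\mu_j$ use the projection onto block $j$ as its feature map, with a common $\gamma$. Under $Q\otimes Q$, the $\mu_j$ are i.i.d.\ with some mean $\rho$. Moreover $\|\sqrt{\mu_j/\rho}\|=\omega^K$, where $\omega:=\exp\{\Lambda(1/2)-\Lambda(1)/2\}<1$ and $\Lambda$ is as in Supplement~\ref{app:break}.

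Let the weights be Poisson with mean $g=\sum_j\mu_j$. Any $\mu_j$ can be the truth, with $\alpha=m\rho$. By independence and Markov's inequality,
\[
\|\eta_*\one\{\mu_j>c\rho\}\|=m\rho\,(Q\otimes Q)(\mu_j>c\rho)\le m\rho\,\omega^K/\sqrt c .
\]
For $j\ne l$, the bound $\mu_j\wedge\mu_l\le\sqrt{\mu_j\mu_l}$ gives $\|\mu_j-\mu_l\|\ge2\rho(1-\omega^{2K})$. A list of $m$ functions therefore misses at least one of the $m+1$ candidates by $\rho(1-\omega^{2K})$ or more. The law of the data is the same for all $j$. So for every $n$ there is a $j$ whose expected error is at least $\rho(1-\omega^{2K})/(m+1)$. For large $K$, this exceeds $Cm\rho\,\omega^K/\sqrt c$. \qed

\end{document}
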